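# Short Proofs of Hardness for Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the hardness results of Sontag and Roy [2011] for Latent Dirichlet Allocation (LDA). First, we prove their main theorem, that maximum a posteriori (MAP) assignment of topics to words is NP-hard for every Dirichlet hyperparameter $\alpha>0$. The proof uses only the NP-completeness of exact cover by 3-sets and the inequality $\alpha+1<\alpha+2$. It needs no hardness of approximation, no gadgets and no estimates of the Gamma function. Next, we use the same instance to prove their theorem on the MAP topic distribution, without studying the structure of optimal solutions. Finally, we recover their theorem on sampling. Each result holds on the whole of its original parameter range.

## 1 Introduction

A topic model explains a document as a mixture of distributions over words. In LDA [Blei et al., 2003] the mixture has a Dirichlet prior, and applying the model to a new document means inferring either the mixture or the topic behind each word.

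Sontag and Roy [2011] proved that both MAP problems are NP-hard, as is posterior sampling when $\alpha$ is very small. For word assignments they start from a gap version of $k$-set packing, whose hardness rests on the PCP theorem. They take $k$ large in terms of $\alpha$ and transfer the gap to LDA by a lemma whose proof is omitted. For the topic distribution they first bound the coordinates of every optimal solution by a perturbation argument. That argument and the proof for sampling are completed in supplementary material.

We keep their encoding of sets as topics and change the analysis. We bound the weight of an assignment by a quantity that depends only on how many topics it uses, and that shrinks by a fixed factor with each extra topic. Exact covers attain the bound. The prior thus supplies the gap, and sets of size three suffice for every $\alpha$. Counting the topics in use also settles the other two problems.

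## 2 MAP assignment of topics to words

Consider a document $\mathbf w=(w_1,\dots,w_N)$ and $T$ known topics. In LDA, $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$, the topics $z_1,\dots,z_N$ are drawn independently from $\theta$, and word $w_i$ is drawn from topic $z_i$. Write $\psi_{it}=\Pr(w_i\mid z_i=t)$, and let $n_t$ count the words that $z$ assigns to topic $t$. Integrating over $\theta$ gives

$$
\Pr(z\mid\mathbf w)\ \propto\ \prod_{t=1}^T\Gamma(n_t+\alpha)\prod_{i=1}^N\psi_{iz_i}. \tag{1}
$$

Let $\Phi$ be the maximum over $z$ of the logarithm of the right-hand side. The problem WORD-LDA($\alpha$) asks whether $\Phi>V$ for a given $V\in\mathbb R$.

### 2.1 Exact covers as assignments

The only hardness result we use is that *exact cover by 3-sets* (X3C) is NP-complete [Garey and Johnson, 1979, problem SP2]. Its input is a list of three-element sets $S_1,\dots,S_T\subseteq[N]$, where $N=3q$. The question is whether some $q$ of them cover $[N]$. We may assume that every element lies in some set.

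Following Sontag and Roy, let the document consist of the words $1,\dots,N$, and let topic $t$ be uniform on $S_t$. Call $z$ *feasible* if $i\in S_{z_i}$ for all $i$. Every other assignment has probability zero.

Let $\tau(z)$ be the number of topics that a feasible $z$ uses. No topic receives more than three words, so $\tau(z)\ge q$. Call $z$ *exact* if $\tau(z)=q$, that is, if every topic in use receives three words. An exact assignment exists if and only if an exact cover does.

### 2.2 Inference is NP-hard for every hyperparameter

**Theorem 1** (Sontag and Roy, Theorem 1). *For every $\alpha>0$, WORD-LDA($\alpha$) is NP-hard.*

*Proof.* Take the instance above. Since $\Gamma(x+1)=x\Gamma(x)$, the right-hand side of Eq. 1 at a feasible $z$ equals $\Gamma(\alpha)^T3^{-N}W(z)$, where

$$
W(z)=\prod_{t:\,n_t>0}\alpha(\alpha+1)\cdots(\alpha+n_t-1).
$$

Put $g=\sqrt{(\alpha+1)(\alpha+2)}$, so that $g>\alpha+1$. A topic with one, two or three words contributes, respectively,

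$$
\alpha,\qquad \alpha(\alpha+1)<\alpha g,\qquad \alpha(\alpha+1)(\alpha+2)=\alpha g^2 .
$$

Each factor is therefore at most $(\alpha/g)\,g^{n_t}$, with equality when $n_t=3$. Multiplying,

$$
W(z)\le g^N(\alpha/g)^{\tau(z)},\qquad\text{with equality if $z$ is exact.} \tag{2}
$$

Note that $\alpha/g<1$. If there is an exact cover, then $\max_z W(z)=g^N(\alpha/g)^q$. If there is none, then $\max_z W(z)\le g^N(\alpha/g)^{q+1}$. Hence an exact cover exists if and only if

$$
\Phi>V:=\log\!\Big(\Gamma(\alpha)^T\,(g/3)^N\,(\alpha/g)^{q+1/2}\Big). \qquad\square
$$

Allowing a real threshold hides no difficulty. In both cases $|\Phi-V|\ge\frac12\log(g/\alpha)$, a positive constant, so it is enough to know $V$ to constant additive accuracy. For rational $\alpha$ this takes polynomial time. For an arbitrary real $\alpha$, even an uncomputable one, a Turing reduction can find a rational threshold. It locates $\Phi=V+\frac12\log(g/\alpha)$ by binary search on an instance with the same $N$ and $T$ and a known exact cover.

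Sontag and Roy also point out that hardness persists when there are many words per topic. The same proof gives this. For sets of any fixed size $k\ge3$ and $N=kq$, let $g$ be the geometric mean of $\alpha+1,\dots,\alpha+k-1$. Every initial segment of this increasing list has geometric mean at most $g$, so Eq. 2 is unchanged. To reduce X3C to exact cover by $k$-sets, add $q$ disjoint blocks of $k-3$ new elements and take all unions of one triple with one block. No relation between $k$ and $\alpha$ is needed.

## 3 MAP estimation of the topic distribution

We now sum over the assignments and maximize over $\theta$. The posterior density of $\theta$ is proportional to

$$
F(\theta)=\prod_{t=1}^T\theta_t^{\alpha-1}\prod_{i=1}^N\sum_{t=1}^T\psi_{it}\theta_t .
$$

For $\alpha<1$ this can be unbounded near the boundary of the simplex. The problem TOPIC-LDA($\epsilon,\alpha$) is therefore to maximize $\log F(\theta)$ subject to $\sum_t\theta_t=1$ and $\theta_t\ge\epsilon$ for all $t$, where $\epsilon>0$.

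**Theorem 2** (Sontag and Roy, Theorem 6). *Let $0<\alpha<1$ and $K=e^{-3/\alpha}N^{-1}T^{-1/\alpha}$. Then TOPIC-LDA($\epsilon,\alpha$) is NP-hard for $\epsilon^{1-\alpha}\le K^TT^N$.*

*Proof.* Use the instance of Section 2.1, repeating sets if necessary so that $T\ge3N$. Put $B=\epsilon^{\alpha-1}$. Since $K\le1/(2T)$, the hypothesis gives

$$
B\ge 2^TT^{T-N}\ge 2T^{2N}.
$$

In particular, $\epsilon\le 1/B\le1/T$. Multiplying out the likelihood, we have

$$
3^NF(\theta)=\sum_{z\text{ feasible}}\ \prod_{t=1}^T\theta_t^{\,n_t+\alpha-1}. \tag{3}
$$

The sum has at most $T^N$ terms. In each, a used topic contributes a factor of at most $1$, and an unused topic a factor of at most $B$. So if there is no exact cover, every admissible $\theta$ satisfies

$$
3^NF(\theta)\le T^NB^{T-q-1}.
$$

Suppose instead that some $z$ is exact. Give mass $\epsilon$ to each unused topic and divide the rest equally among the $q$ used ones. Each used topic gets at least $1/T\ge\epsilon$, so $\theta$ is admissible, and each contributes $\theta_t^{2+\alpha}\ge T^{-3}$ to the term of $z$. This term alone gives

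$$
3^NF(\theta)\ge T^{-N}B^{T-q}\ge 2\,T^NB^{T-q-1}.
$$

The optimal value of $\log F$ thus decides X3C, with a gap of at least $\log2$. $\square$

For fixed $\alpha$, the stated range contains values of $\epsilon$ with polynomially many bits. Because of the gap, the optimum is needed only to constant additive accuracy.

## 4 Posterior sampling

Eq. 2 also shows that the posterior concentrates on exact covers when $\alpha$ is tiny. Theorem 8 of Sontag and Roy states that approximate sampling is hard for $\alpha<\big((4N+4)T^N\Gamma(N)\big)^{-1}$. The range below contains theirs. We measure the error of a sampler in total variation.

**Theorem 3.** *Fix $d<1$. For $0<\alpha\le(NT^N)^{-1}$, sampling from a distribution within total variation distance $d$ of $\Pr(\theta\mid\mathbf w)$ is NP-hard under randomized reductions.*

*Proof.* On the instance of Section 2.1, draw a sample and accept if its $q$ largest coordinates index an exact cover. We never accept when no exact cover exists, so suppose that one does.

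A true posterior sample is obtained by drawing a feasible $z$ with probability proportional to $W(z)$, and then drawing $\theta\sim\mathrm{Dir}(n_1+\alpha,\dots,n_T+\alpha)$. By Eq. 2, an inexact assignment has at most $\alpha/g<\alpha$ times the weight of an exact one. Thus $z$ is inexact with probability at most $\alpha T^N\le1/N$.

Condition on an exact $z$, and take a used topic $s$ and an unused topic $t$. The ratio $\theta_t/(\theta_s+\theta_t)$ has law $\mathrm{Beta}(\alpha,3+\alpha)$, whose mean is below $\alpha/3$. Markov's inequality gives $\Pr(\theta_t\ge\theta_s/2)\le\alpha$. The probability that this happens for some pair is at most $\alpha T^2\le1/N$.

A true sample is therefore accepted with probability at least $1-2/N$, and an approximate one with probability at least $1-d-2/N$. This is at least $(1-d)/2$ once $N\ge4/(1-d)$, and repetition amplifies it. Smaller instances can be solved by exhaustive search. $\square$

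The used and unused coordinates are separated by a factor of two, so the test also tolerates rounding each coordinate with relative error up to $1/4$.

## 5 Discussion

The three proofs share one mechanism: each topic that an assignment uses lowers the bound on its weight by a fixed factor. The factor is $\alpha/g$ when $\theta$ is integrated out, and $\epsilon^{1-\alpha}$ when $\theta$ is optimized. Theorem 1 compares single assignments, so any factor below one is enough, and this is why it holds for all $\alpha$. Theorems 2 and 3 sum over assignments, and their hypotheses make the factor small enough to outweigh the number of terms.

In earlier work, the encoding of sets as topics is due to Sontag and Roy [2011], who credit their approach to the work of Halperin and Karp [2005] on minimum entropy set cover. The idea of reading a cover from a sparse $\theta$ is also Sontag and Roy's, and the expansion in Eq. 3 is standard. It is also known that exact covers optimize convex functions of the part sizes. Cardinal and Dumeunier [2008] use this within a PCP-based reduction.

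The closest argument we know that avoids the PCP theorem is that of Cardinal et al. [2008]. They prove that minimum entropy orientation of planar graphs is NP-hard, and remark that the proof covers any objective that is strictly monotone under majorization. They do not discuss LDA, but their remark yields the search version of Theorem 1 if edges are taken as words and vertices as topics, padded with dummy words. Their proof uses a planar restriction of X3C, a six-vertex gadget with a case analysis, and a majorization lemma. Its last step recognizes exact covers by the extremal load vector $(3,\dots,3,0,\dots,0)$, which is also the idea behind Section 2.2. Their construction gives hardness on a narrower class of instances. Theorem 1 does not need that restriction, and Eq. 2 replaces all three ingredients while giving the explicit factor used in Section 4.

Like the originals, Theorems 2 and 3 concern exponentially small $\epsilon$ and $\alpha$. In our proofs this comes from the bound $T^N$ on the number of assignments. The question raised by Sontag and Roy about sampling at a fixed $\alpha<1$ would need a finer argument, and we do not address it here.
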